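# Continuous-Time Portfolio Selection under Ambiguity with Random Interest Rate and Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin and Zhou found saddle points for robust expected utility and Sharpe ratio maximization when the drift is only known to lie in a convex set, the investor sees only prices, and the interest rate and volatility are deterministic. They left open the case in which these two coefficients depend on the driving Brownian motion. We treat this case for bounded coefficients, uniformly nondegenerate volatility, bounded ambiguity sets, and differentiable utilities that grow at most like a power less than one. Their minimax identity holds in all such markets if and only if the utility is logarithmic. For the Sharpe ratio it can fail by an arbitrarily large amount. For both criteria the identity is restored in every such market, and a least favorable scenario exists, once the drift may carry randomness beyond the Brownian motion. No extra randomness is needed when the coefficients are driven by Brownian coordinates that can be recovered from the interest rate and covariance. In that case a quadratic backward equation gives the efficient robust portfolio.

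KEYWORDS: Portfolio selection, ambiguity, random coefficients, partial information, minimax identity, expected utility, Sharpe ratio.

## 1 Introduction

Expected stock returns cannot be estimated accurately, and optimal portfolios react strongly to them. Robust portfolio selection therefore judges a strategy by its worst performance over a family of models; see Chen and Epstein [4] and Gundel [11].

Jin and Zhou [14] studied a version in which the excess return is an unknown process, adapted to the driving Brownian motion $W$, with values in a closed convex set. The investor observes prices but not $W$. For a deterministic interest rate $r$ and volatility $\sigma$, they proved that maximization over portfolios and minimization over drifts commute, and that the smallest risk premium is the worst case. They did so for expected utility (their Theorem 3.1) and for the Sharpe ratio (their Theorem 4.1). They posed the case of $W$-adapted $r$ and $\sigma$ as an open problem.

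Other work allows ambiguity in further parameters. Neufeld and Nutz [18], Pham, Wei and Zhou [19], and Kim and Wong [15] obtain saddle points when the characteristics range over a fixed set. Denis and Kervarec [7] and Bartl, Kupper and Neufeld [2] develop duality for nondominated priors. Tevzadze et al. [21] and Matoussi et al. [17] use Isaacs equations and second-order backward equations, respectively. Sîrbu [20] shows that, for an observed Markov state and elementary feedback strategies, the value does not depend on nature's filtration. In the market models of these papers, the priors describe processes that the investor observes. To our knowledge the problem in [14] has remained open.

Its difficulty is that $r$ and $\sigma\sigma^\top$ are now signals about $W$. By comparing them with returns the investor learns about the drift, and different drifts may give mutually singular price laws. The drift, in turn, determines how well the investor can forecast $r$ and $\sigma$.

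We assume that $r$, $\sigma$, $\sigma^{-1}$ and the ambiguity sets are bounded, and that the utility is differentiable and grows at most like a power less than one. No continuity or Markov property is required of the coefficients. We prove the following.

1. The minimax identity of [14] holds in every such market if and only if the utility is logarithmic (Theorem 3.3). For the Sharpe ratio, the max-min value can be at most 25 while the min-max value is arbitrarily large (Theorem 4.3).
2. For both criteria, the identity holds in every such market, with a least favorable scenario, if the drift may be adapted to any filtration in which $W$ is a Brownian motion. The same value is obtained by keeping the drifts of [14] and using elementary portfolios (Theorems 3.1 and 4.1). For a non-logarithmic utility this formula can fail if neither change is made (Theorem 3.3).
3. If the coefficients are driven by observable factors (Assumption 2.2), the identity holds in its original form (Theorems 3.2 and 4.2).

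We construct exactly optimal portfolios for logarithmic utility, for the Sharpe ratio with observable factors, and for every utility when $r$ and $\sigma\sigma^\top$ reveal all of $W$. Elsewhere we do not claim that the supremum over portfolios is attained.

Several of our tools are borrowed. Applying a minimax theorem to a compact set of laws and continuous payoffs is the method of [7, 2]. Lemma 2.3 is a version of the denseness theorem of Beiglböck and Lacker [3]. Our counterexamples use the bridge transformation of Jeulin and Yor [13] and a discrete form of Tsirelson's equation [22, 23]. That an informed player randomizes in order to hide information is familiar from Aumann and Maschler [1].

Section 2 describes the market. Section 3 treats expected utility and Section 4 the mean–variance model. Section 5 concludes.

## 2 Market Setting

Fix a horizon $T$, a bank account and $m$ stocks. The following is assumed throughout.

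**Assumption 2.1** (i) The scalar $r(t)=r(t,W)$ and the $m\times m$ matrix $\sigma(t)=\sigma(t,W)$ are bounded, progressively measurable functionals of the path of $W$. Moreover $\Sigma(t):=\sigma(t)\sigma(t)^\top\ge\delta I$ for some $\delta>0$.

(ii) $\mathcal B(\cdot)$ is a deterministic measurable map whose values are nonempty closed convex subsets of a fixed ball in $\mathbb R^m$.

A *scenario* consists of a filtered probability space satisfying the usual conditions, an $m$-dimensional Brownian motion $W$ of that filtration, and a progressive process $B$ with $B(t)\in\mathcal B(t)$ a.e. We label it by its risk premium $\theta=\sigma^{-1}B$ and write $\bar\Theta$ for the class of all scenarios. A scenario is *strong* if $B$ is adapted to the augmented Brownian filtration $\mathcal F^W$. The class $\Theta$ of strong scenarios is the ambiguity set of [14].

In a scenario, excess returns and prices satisfy
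$$dR=B\,dt+\sigma\,dW,\quad R(0)=0,\qquad dS_0=rS_0\,dt,\qquad dS_i=S_i(r\,dt+dR_i).$$
We use the following notation.

- $K(t)=\sigma(t)^{-1}\mathcal B(t)$, and $\theta^*(t)$ is the point of $K(t)$ nearest to the origin.
- $\rho_\theta(t)=\exp(-\int_0^t\theta^\top dW-\frac12\int_0^t|\theta|^2ds)$ and $d\mathbb Q_\theta=\rho_\theta(T)d\mathbb P$. All positive and negative moments of $\rho_\theta(T)$ are bounded uniformly in $\theta$.
- $X=\int\sigma^{-1}dR=W+\int\theta\,dt$, which is a $\mathbb Q_\theta$-Brownian motion.
- $\Gamma=(\int r\,dt,\int\Sigma\,dt)$ and $Y=(\Gamma,R)$.
- $\mathcal E^p(t)=\exp(\int_0^tp^\top dR-\frac12\int_0^tp^\top\Sigma p\,ds)$.

The log-prices are affine functions of $Y$, and $\int\Sigma\,dt$ is the quadratic variation of the stock log-prices. Hence $Y$ and $(S_0,\dots,S_m)$ generate the same augmented filtration $\mathcal F^S$.

A *portfolio* is a predictable $\mathbb R^m$-valued functional $\pi(t,Y)$, the same in all scenarios. It specifies the discounted amounts held in the stocks, and the discounted wealth is
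$$\hat x(t)=x_0+\int_0^t\pi^\top dR .$$
We write $\Pi(S)$ for the set of portfolios. In a fixed scenario, every $\mathcal F^S$-predictable process agrees a.e. with a portfolio.

A process is *elementary* if it is a finite sum $\sum_k h_k\mathbf 1_{(t_k,t_{k+1}]}$, where each $h_k$ is a bounded continuous function of the log-prices at finitely many dates not later than $t_k$. Let $\mathcal H$ be the linear space of these processes. In a fixed scenario, a monotone class argument shows that $\mathcal H$ is dense among the square-integrable $\mathcal F^S$-predictable processes.

The next condition is imposed only where stated.

**Assumption 2.2 (observable factors)** For some $k\in\{0,\dots,m\}$, the functionals $r$ and $\sigma$ depend only on $W^{(k)}=(W^1,\dots,W^k)$, and $W^{(k)}$ is adapted to the augmented filtration of $\Gamma$.

The case $k=0$ is that of deterministic coefficients. The assumption also holds when $r$ and $\sigma$ are functions of a nondegenerate scalar Lipschitz diffusion driven by $W^1$ and $(r,\Sigma)$ determines that diffusion.

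We use the minimax theorem of Fan [10] in this form. If $\mathcal C$ is a compact convex subset of a Hausdorff topological vector space, $\mathcal D$ is convex, and $f:\mathcal C\times\mathcal D\to\mathbb R$ is continuous and affine in the first variable and concave in the second, then $\min_{\mathcal C}\sup_{\mathcal D}f=\sup_{\mathcal D}\min_{\mathcal C}f$.

Three lemmas serve both models.

**Lemma 2.1** *If $p$ is predictable for the augmented filtration of $\Gamma$ and $\mathbb E\int_0^T|p|^2dt<\infty$, then a single portfolio agrees a.e. with $\mathcal E^pp$ in every scenario.*

*Proof:* The law of $(W,\Gamma)$ does not depend on the scenario. Represent $p$ as a predictable functional of $\Gamma$, and choose predictable step functionals $p_n$ of $\Gamma$ with $\mathbb E\int|p_n-p|^2dt\le4^{-n}$. The finite sums $\int p_n^\top dR$ converge uniformly to $\int p^\top dR$, almost surely in every scenario. Their upper limit, replaced by zero where infinite, is a predictable functional of $Y$. Use it to define $\mathcal E^p$. *Q.E.D.*

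**Lemma 2.2** *The set $\mathcal P$ of laws of $Y$, as $\theta$ ranges over $\bar\Theta$, is convex and weakly compact.*

*Proof:* Put $A=\int B\,dt$ and $L=(\Gamma,\int\sigma\,dW)$. The law $\mu$ of $(W,L)$ is the same in all scenarios. The measurable selections of $\mathcal B$ form a weakly compact convex subset of $L^2[0,T]$. Their primitives therefore form a convex set $\mathcal A$ that is compact in the uniform norm.

Let $\mathcal M$ be the set of laws of triples $(W,L,A)$ such that $(W,L)\sim\mu$, $A\in\mathcal A$, and
$$\mathbb E\big[f\,g(W(t)-W(s))\big]=\mathbb E[f]\int g\,d\mathcal N(0,(t-s)I)$$
for all $s<t$, bounded continuous $g$, and bounded continuous functions $f$ of $(W,A)|_{[0,s]}$. This set is convex, tight and closed.

Every scenario gives an element of $\mathcal M$. Conversely, under an element of $\mathcal M$, $W$ is a Brownian motion for the augmented filtration of $(W,A)$, and the left derivative of $A$ defines a scenario. Since $Y$ is a continuous function of $(L,A)$, the lemma follows. *Q.E.D.*

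**Lemma 2.3** *Let $\phi$ be a continuous $\mathbb R^d$-valued function of the path $Y$ with $\sup_{\bar\Theta}\mathbb E|\phi(Y)|^2<\infty$. Then $\mathbb E\phi(Y)$ is continuous on $\mathcal P$, and its value in any scenario is a limit of its values in strong scenarios.*

*Proof:* By truncation we may take $\phi$ bounded, which gives the first claim.

Fix a scenario. Approximate $B$ in $L^2(dt\otimes d\mathbb P)$ by $\alpha=\sum_{k=1}^n\alpha_k\mathbf 1_{(t_k,t_{k+1}]}$, where $t_1>0$ and each $\alpha_k$ is known at time $t_k$ and takes values in a finite set $F$. Projecting $\alpha(t)$ onto $\mathcal B(t)$ does not increase the error, so it suffices to treat this projected drift. Then $\phi(Y)=\Phi(W,\alpha_1,\dots,\alpha_n)$ with $\Phi$ bounded and measurable.

Let $\mathcal K$ be the set of vectors $\mathbb E\Phi(W,\alpha')$, where $\alpha'$ ranges over $\mathcal F^W$-adapted $F$-valued sequences on this grid. The set $\mathcal K$ is convex. Indeed, take $\alpha',\alpha''$ and $c\in[0,1]$, and put $D=\Phi(W,\alpha')-\Phi(W,\alpha'')$. Since $\mathcal F^W_{t_1}$ is atomless, Lyapunov's convexity theorem gives $E\in\mathcal F^W_{t_1}$ with $\mathbb E[\mathbf 1_ED]=c\,\mathbb ED$. Use $\alpha'$ on $E$ and $\alpha''$ elsewhere.

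For $a\in\mathbb R^d$ define, backwards in $k$,
$$\Psi_n(z_1,\dots,z_n)=\mathbb E[a^\top\Phi(W,z)\mid\mathcal F^W_{t_n}],\qquad \Psi_k(z_1,\dots,z_k)=\mathbb E\Big[\min_{z_{k+1}\in F}\Psi_{k+1}\,\Big|\,\mathcal F^W_{t_k}\Big].$$
These conditional expectations are unchanged if $\mathcal F^W$ is replaced by the filtration of the scenario, because $W$ is Brownian in it. Hence $\mathbb E\,a^\top\Phi(W,\alpha)\ge\mathbb E\min_{z_1}\Psi_1$. Choosing minimizers successively gives an $\mathcal F^W$-adapted sequence that attains the right side. Thus no hyperplane strictly separates $\mathbb E\Phi(W,\alpha)$ from $\mathcal K$, and this vector lies in the closure of $\mathcal K$. *Q.E.D.*

## 3 Robust Expected Utility Model

### 3.1 Model Formulation

Let $x_0>0$. In this section we make the following assumption.

**Assumption 3.1** The function $u:(0,\infty)\to\mathbb R$ is strictly increasing, concave and differentiable, and $u(x)\le c(1+x^\gamma)$ for some $c>0$ and $\gamma\in(0,1)$. We set $u(0)=u(0+)$.

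Each of the three alternative conditions in [14, Assumption 3.1] makes $u'$ decay at a power rate, and so implies this growth bound.

Define
$$U(\pi,\theta)=\mathbb E\,u\big(e^{\int_0^Tr\,dt}\hat x(T)\big)$$
if $\int|\pi|^2dt<\infty$ and $\hat x\ge0$ almost surely in the scenario $\theta$. Otherwise put $U(\pi,\theta)=-\infty$. In the first case $\hat x$ is a $\mathbb Q_\theta$-supermartingale. By Hölder's inequality, for every $\gamma'\in(0,1)$ and $\xi\ge0$,
$$\mathbb E[\rho_\theta(T)\xi]\le x_0\quad\text{implies}\quad\mathbb E\,\xi^{\gamma'}\le c(\gamma').\tag{1}$$
So $U$ is well defined and bounded above.

Let $v(\theta)=\sup_{\pi\in\Pi(S)}U(\pi,\theta)$ be the value for an investor who knows which scenario holds but sees only prices. For $\theta\in\Theta$, let $J(\theta)\ge v(\theta)$ be the value when all $\mathcal F^W$-predictable holdings are allowed. We compare
$$V_0=\inf_{\theta\in\bar\Theta}v(\theta),\qquad V_-=\sup_{\pi\in\Pi(S)}\inf_{\theta\in\Theta}U(\pi,\theta),\qquad V_+=\inf_{\theta\in\Theta}v(\theta).$$
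For deterministic coefficients, Theorem 3.1 of [14] gives $V_-=V_+=J(\theta^*)$.

The *elementary portfolios* of this model form the convex set
$$\Pi_e=\Big\{x_0\sum_{i=1}^nc_i\,\mathcal E^{p_i}p_i:\ n\ge1,\ p_i\in\mathcal H,\ c_i\ge0,\ \sum_ic_i<1\Big\}.$$
Such a portfolio leaves part of the capital in the bank and divides the rest among finitely many funds with elementary proportions.

### 3.2 Least Favorable Scenarios

**Proposition 3.1** *For every $\theta\in\bar\Theta$, $v(\theta)=\sup_{\pi\in\Pi_e}U(\pi,\theta)$.*

*Proof:* Let $U(\pi,\theta)>-\infty$ and $0<\varepsilon<1$. The process $\hat x_\varepsilon=\varepsilon x_0+(1-\varepsilon)\hat x$ equals $x_0\mathcal E^p$, where $p=(1-\varepsilon)\pi/\hat x_\varepsilon$ is $\mathcal F^S$-predictable. Choose $p_n\in\mathcal H$ with $\int|p_n-p|^2dt\to0$ in probability. Along a subsequence, $\mathcal E^{p_n}(T)\to\mathcal E^p(T)$ almost surely.

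The portfolios $\pi_n=(1-\varepsilon)x_0\mathcal E^{p_n}p_n$ belong to $\Pi_e$. Their discounted terminal wealths exceed $\varepsilon x_0$ and converge to that of $(1-\varepsilon)^2\pi$. By Fatou's lemma and concavity,
$$\liminf_nU(\pi_n,\theta)\ge(1-\varepsilon)^2U(\pi,\theta)+\big(1-(1-\varepsilon)^2\big)U(0,\theta).$$
Let $\varepsilon\downarrow0$. *Q.E.D.*

**Theorem 3.1** *Under Assumptions 2.1 and 3.1, $V_0$ is finite and*
$$\sup_{\pi\in\Pi_e}\inf_{\theta\in\Theta}U(\pi,\theta)=\sup_{\pi\in\Pi(S)}\inf_{\theta\in\bar\Theta}U(\pi,\theta)=\min_{\theta\in\bar\Theta}\sup_{\pi\in\Pi(S)}U(\pi,\theta)=V_0,\tag{2}$$
*where the minimum is attained. In particular $V_0\le V_-\le V_+\le\inf_\Theta J$.*

*Proof:* For $\pi\in\Pi_e$, the utility of terminal wealth is a continuous function of $Y$. It is almost surely bounded below by a constant and above by an affine function of the variables $\mathcal E^{p_i}(T)$. Its second moment is therefore bounded over $\bar\Theta$.

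By Lemma 2.3, $U(\pi,\cdot)$ is a continuous affine function on $\mathcal P$, and its infima over $\Theta$ and $\bar\Theta$ agree. It is concave in $\pi$. Lemma 2.2, the minimax theorem and Proposition 3.1 give
$$\sup_{\Pi_e}\inf_\Theta U=\sup_{\Pi_e}\min_{\bar\Theta}U=\min_{\bar\Theta}\sup_{\Pi_e}U=\min_{\bar\Theta}v .$$
The quantity $\sup_{\Pi(S)}\inf_{\bar\Theta}U$ lies between the second and the last of these. Finiteness and the final inequalities are immediate. *Q.E.D.*

To compare $V_0$ with $J$, we solve the problem of an investor who sees $W$. This amounts to utility maximization with a concave wealth equation, as in Cuoco and Cvitanić [5] and El Karoui, Peng and Quenez [8]. We include a proof under our assumptions.

**Proposition 3.2** *The minimum $j=\min_\Theta J$ is attained. There is a predictable functional $q(t,W)$ such that, in every scenario of $\bar\Theta$, the holdings $(\sigma^\top)^{-1}q$ give nonnegative wealth and expected utility at least $j$.*

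*Proof:* Consider pairs $(\rho,\zeta)$ of square-integrable $\mathcal F^W$-predictable processes with $\rho=1-\int\zeta^\top dW\ge0$ and $\zeta(t)\in\rho(t)K(t)$. They form a closed convex set, and their first components are exactly the $\rho_\theta$ with $\theta\in\Theta$. By the Itô isometry, $\mathcal R=\{\rho_\theta(T):\theta\in\Theta\}$ is closed and convex in $L^2$. Being bounded, it is weakly compact.

For $\mathcal F_T^W$-measurable $\xi\ge0$, put $G(\xi)=\mathbb E\,u(e^{\int_0^Tr\,dt}\xi)$. By martingale representation,
$$J(\theta)=\sup\{G(\xi):\mathbb E[\rho_\theta(T)\xi]\le x_0\}.$$
Let $\mathcal X_c$ be the convex set of claims that are bounded, bounded away from zero, and satisfy $G(\xi)>c$. Replacing $\xi$ by $((1-\varepsilon)\xi+\varepsilon x_0/2)\wedge n$ shows that $J(\theta)>c$ if and only if $\mathbb E[\rho_\theta(T)\xi]<x_0$ for some $\xi\in\mathcal X_c$. Hence $J$ is weakly lower semicontinuous on $\mathcal R$ and attains its minimum.

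For $c<j$, the minimax theorem gives
$$\inf_{\xi\in\mathcal X_c}\max_{\rho\in\mathcal R}\mathbb E[\rho\xi]=\max_{\rho\in\mathcal R}\inf_{\xi\in\mathcal X_c}\mathbb E[\rho\xi]<x_0 .$$
So there are $\xi_n$ with $G(\xi_n)>j-1/n$ and $\max_{\mathcal R}\mathbb E[\rho\xi_n]\le x_0$. Any sequence of nonnegative random variables has forward convex combinations that converge almost surely in $[0,\infty]$ [6, Lemma A1.1]. Let $\xi$ be such a limit. Fatou's lemma gives $\sup_{\mathcal R}\mathbb E[\rho\xi]\le x_0$. By (1) with $\gamma'>\gamma$, the positive parts of the utilities are uniformly integrable, so $G(\xi)\ge j$.

We superhedge $\xi$ by the argument of El Karoui and Quenez [9]. Since $\Theta$ is stable under pasting,
$$H(t)=\operatorname*{ess\,sup}_{\theta\in\Theta}\mathbb E^{\mathbb Q_\theta}[\xi\mid\mathcal F_t^W]$$
has a right-continuous version that is a supermartingale under every $\mathbb Q_\theta$, $\theta\in\Theta$. It satisfies $H\ge0$, $H(0)\le x_0$ and $H(T)=\xi$. Write its local martingale part under $\mathbb P$ as $\int q^\top dW$, and select measurably $\theta^q(t)\in K(t)$ minimizing $q(t)^\top\theta^q(t)$. The Doob–Meyer decomposition under $\mathbb Q_{\theta^q}$ yields
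$$H(t)\le x_0+\int_0^tq^\top(dW+\theta^qds).$$
This inequality involves only functionals of $W$, so it holds in every scenario. As $q^\top\theta\ge q^\top\theta^q$, the discounted wealth generated by $(\sigma^\top)^{-1}q$ dominates $H$. *Q.E.D.*

**Theorem 3.2** *Under Assumptions 2.1, 2.2 and 3.1,*
$$V_0=V_-=V_+=\min_{\theta\in\Theta}J(\theta),$$
*and every minimizer $\hat\theta$ of $J$ satisfies $v(\hat\theta)=V_0$. If $k=m$, the holdings of Proposition 3.2 define a portfolio that forms a saddle point with $\hat\theta$.*

*Proof:* By Theorem 3.1, the first two claims follow once we show that $v(\theta)\ge j$ for every $\theta\in\bar\Theta$.

Under Assumption 2.2, the processes $W^{(k)}$, $\sigma$ and $X$ are $\mathcal F^S$-adapted. Let $\tilde B$ be the optional projection of $B$ onto $\mathcal F^S$, and let $\tilde\theta=\sigma^{-1}\tilde B$. By convexity, $\tilde B(t)\in\mathcal B(t)$ a.e. The innovation $\tilde W=X-\int\tilde\theta\,dt$ is an $\mathcal F^S$-Brownian motion by Lévy's theorem.

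For $i\le k$, the process $\int\theta^idt=X^i-W^i$ is $\mathcal F^S$-adapted. Thus $\tilde\theta^i=\theta^i$ a.e., and $\tilde W^{(k)}=W^{(k)}$. Consequently
$$r(t)=r(t,\tilde W),\qquad\sigma(t)=\sigma(t,\tilde W),\qquad dR=\tilde B\,dt+\sigma\,d\tilde W .$$
So $(\mathcal F^S,\tilde W,\tilde B)$ is a scenario with the same prices. By Proposition 3.2, the holdings $(\sigma^\top)^{-1}q(t,\tilde W)$ achieve at least $j$. They are $\mathcal F^S$-predictable, which proves $v(\theta)\ge j$.

If $k=m$, then $(\sigma^\top)^{-1}q(t,W)$ is a functional of $\Gamma$, the same in all scenarios. It guarantees $j$, and no portfolio achieves more under $\hat\theta$. *Q.E.D.*

### 3.3 Failure of the Minimax Identity

We need two facts about strong scenarios. For a continuous scalar path $f$, put
$$\beta_f(t)=f(t)-\int_0^t\frac{f(s)}s\,ds,$$
with $\beta_f=0$ if the integral does not converge absolutely. It converges almost surely for Brownian paths. Adding a constant drift to $f$ does not change $\beta_f$.

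**Lemma 3.1** *Let $m=1$ and $\theta\in\Theta$. If $\sigma$ and $\beta_W$ are $\mathcal F^S$-adapted on $[0,1]$, then so is $W$.*

*Proof:* Put $A(t)=\int_0^t\theta\,ds$. Both $X$ and $\beta_A=\beta_X-\beta_W$ are $\mathcal F^S$-adapted, and
$$\frac{A(t)}t-\frac{A(s)}s=\int_s^t\frac{d\beta_A(z)}z,\qquad0<s<t\le1 .$$
By Blumenthal's zero–one law, $c=\limsup_{s\downarrow0}A(s)/s$ is almost surely constant. Therefore $A(t)/t=c+\liminf_{s\downarrow0}\int_s^tz^{-1}d\beta_A(z)$ is $\mathcal F^S_t$-measurable. So is $W(t)=X(t)-A(t)$. *Q.E.D.*

The constant $c$ depends on the scenario. An investor who knows the scenario can use it, whereas a robust investor cannot.

Next, for $k\ge1$ let $I_k=(2^{-k-1},2^{-k}]$. Set $b_k(f)=1$ if the value of $f$ at the midpoint of $I_k$ exceeds the average of its values at the endpoints, and $b_k(f)=-1$ otherwise. Adding to $f$ a continuous function that is affine on each $I_k$ does not change these signs. Consider the recursion
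$$s_k=b_{k+1}(f)\,s_{k+1},\qquad s_k\in\{-1,1\},\quad k\ge1.\tag{3}$$

**Lemma 3.2** (cf. [22, 23]) *Let $f$ be a Brownian motion in a filtration $\mathcal G$. If $s_k$ is $\mathcal G_{2^{-k-1}}$-measurable for every $k$ and (3) holds, then $\mathbb E[s_1\mid f]=0$.*

*Proof:* By independence, $\mathbb Es_l=\mathbb Eb_{l+1}\,\mathbb Es_{l+1}=0$. Also $s_1=b_2\cdots b_l\,s_l$, where $b_2\cdots b_l$ depends only on the increments of $f$ after $2^{-l-1}$, and $s_l$ is independent of those increments. So $s_1$ has conditional mean zero given them. Let $l\to\infty$. *Q.E.D.*

**Theorem 3.3** *Let $u$ satisfy Assumption 3.1 and let $x_0>0$.*

(i) *If $u=a\log+b$, then $V_0=V_-=V_+$ in every market satisfying Assumption 2.1. With $p^*=(\sigma^\top)^{-1}\theta^*$, the portfolio $x_0\mathcal E^{p^*}p^*$ and the scenario $\theta^*$ form a saddle point on $\Pi(S)\times\bar\Theta$.*

(ii) *For any other $u$, there is a market in which $V_-<V_+$, and there is a market in which $V_0<V_-$. Both satisfy Assumption 2.1 and have $m=1$, $T=2$, $\sigma\equiv1$ and $0\notin\mathcal B(t)$.*

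*Proof:* (i) Take $u=\log$. We have $p^*=\Sigma^{-1}B^*$, where $B^*(t)$ minimizes $B^\top\Sigma(t)^{-1}B$ over $\mathcal B(t)$. Thus $p^*$ is a bounded functional of $\Gamma$, and Lemma 2.1 applies. By convexity, $\theta^{*\top}\theta\ge|\theta^*|^2$. In every scenario the stated portfolio therefore achieves at least
$$\log x_0+\mathbb E\int_0^T\big(r+\tfrac12|\theta^*|^2\big)dt .$$
Under $\theta^*$ no portfolio achieves more, since $\mathbb E\log(\rho_{\theta^*}(T)\hat x(T))\le\log x_0$ by Jensen's inequality.

(ii) *Step 1: two estimates.* Since $xu'(x)$ is not constant, we can choose $a_0,a_1\in\mathbb R$ such that the numbers $w_i=e^{a_i}u'(e^{a_i}x_0)$ differ. Put
$$\bar w=\tfrac12(w_0+w_1),\qquad\bar u=\tfrac12\big(u(e^{a_0}x_0)+u(e^{a_1}x_0)\big).$$
Let $g_0=1-\kappa$ and $g_1=1+\kappa$. The derivative of
$$\Delta=\tfrac12\big(u(e^{a_0}x_0g_0)+u(e^{a_1}x_0g_1)\big)-\bar u$$
at $\kappa=0$ is $x_0(w_1-w_0)/2\ne0$. Fix $\kappa\in(-1,1)$ with $\Delta>0$.

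Both markets depend on a small $\eta>0$ and have $\mathcal B(t)\subset[\eta,2\eta]$. The interest rate lies in $[0,\eta]$ on $[0,1]$ and equals $a_\chi$ on $(1,2]$, where $\chi$ is $\mathcal F^W_1$-measurable and uniform on $\{0,1\}$. Below, $o(1)$ refers to $\eta\downarrow0$ and is uniform over portfolios and scenarios.

Let $\tilde u(z)=\sup_{x>0}(u(x)-xz)$. This function is continuous on $(0,\infty)$ and satisfies $u(1)-z\le\tilde u(z)\le c(1+z^{-\gamma/(1-\gamma)})$. Put $z=w_\chi e^{-\int_0^2r\,dt}\rho_\theta(2)$. Whenever $U(\pi,\theta)>-\infty$, the supermartingale property gives
$$U(\pi,\theta)\le\mathbb E\tilde u(z)+\mathbb E^{\mathbb Q_\theta}[w_\chi\hat x(2)]\le\mathbb E\tilde u(z)+\mathbb E^{\mathbb Q_\theta}[w_\chi\hat x(1)].$$
As $\eta\downarrow0$, the ratio $z/u'(e^{a_\chi}x_0)$ tends to one in probability, with all positive and negative moments bounded, uniformly in $\theta$. Since $\tilde u(u'(x))=u(x)-xu'(x)$, we obtain
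$$U(\pi,\theta)\le\bar u+\mathbb E^{\mathbb Q_\theta}[w_\chi\hat x(1)]-\bar wx_0+o(1).\tag{4}$$
In the other direction, suppose that $\hat x(1)=x_0g_\chi/c$, where $\|c-1\|_\infty=o(1)$, and that no stock is held afterwards. Then
$$U(\pi,\theta)=\bar u+\Delta+o(1).\tag{5}$$

*Step 2: a market with $V_-<V_+$.* Fix a continuous strictly increasing $\varphi:\mathbb R\to(0,1)$. Take $\mathcal B(t)=[\eta,2\eta]$ and
$$r(t)=\eta\,\varphi(\beta_W(t))\ \text{ for }t\le1,\qquad\chi=\lfloor W(1)/\eta\rfloor\bmod2 .$$
The variable $\chi$ is uniform, because changing the sign of a non-integer changes the parity of its integer part.

In any strong scenario, Lemma 3.1 shows that $W$ is $\mathcal F^S$-adapted on $[0,1]$. An investor who knows the scenario can thus replicate $x_0g_\chi/c$, where $c=\mathbb E[\rho_\theta(1)g_\chi]$. As $|c-1|\le2(e^{4\eta^2}-1)^{1/2}$, equation (5) gives $V_+\ge\bar u+\Delta+o(1)$.

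Now consider the constant scenarios $\theta_i=i\eta$, $i=1,2$, and a portfolio with finite utility in both. In both scenarios $\beta_W=\beta_R$, so $Y|_{[0,1]}$ is the same functional of $R$. Since $R$ is a $\mathbb Q_{\theta_i}$-Brownian motion, the law of $(R(1),\hat x(1))$ under $\mathbb Q_{\theta_i}$ does not depend on $i$. On the other hand, $\chi=(\lfloor R(1)/\eta\rfloor-i)\bmod2$ takes opposite values for $i=1,2$. Hence
$$\sum_{i=1}^2\mathbb E^{\mathbb Q_{\theta_i}}[w_\chi\hat x(1)]=2\bar w\,\mathbb E^{\mathbb Q_{\theta_1}}\hat x(1)\le2\bar wx_0 .$$
By (4), $\min_iU(\pi,\theta_i)\le\bar u+o(1)$. So $V_-<V_+$ for small $\eta$.

*Step 3: a market with $V_0<V_-$.* For each path $f$, let $s(f)$ be the solution of (3) with $s_1=1$. Let $d_f$ be the continuous function on $[0,\frac12]$ with $d_f(0)=0$ and slope $s_k(f)$ on $I_k$. Put
$$n=\big\lfloor4\big(W(\tfrac12)-W(\tfrac14)\big)/\eta\big\rfloor,\qquad W^\circ=W-n\eta\,d_W\ \text{ on }[0,\tfrac12].$$
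Adding $\eta d_W$ to $W$ increases $n$ by one and leaves $d_W$ and $W^\circ$ unchanged.

Fix a Borel injection $\psi:C[0,\frac12]\to(0,1)$. For $t\le\frac12$ take $\mathcal B(t)=[\eta,2\eta]$ and $r=0$. For $t>\frac12$ take $\mathcal B(t)=\{\eta\}$. Finally let
$$r(t)=\eta\,\psi(W^\circ)\ \text{ on }(\tfrac12,1],\qquad\chi=\big(n+\mathbf 1_{\{W(1)>W(1/2)\}}\big)\bmod2 .$$

We first bound $V_0$ from above. Let $\varsigma$ be a fair sign independent of $W$, and let $\theta=\eta(3+\varsigma s_k(W))/2$ on $I_k$. By (3), the history of $(W,\theta)$ at a time $t\in I_k$ is generated by $W|_{[0,t]}$ and the single sign $\varsigma s_k(W)$. That sign is independent of $W$. So $W$ is Brownian in the joint filtration, and $\theta\in\bar\Theta$.

Here $b_k(R)=b_k(W)$. Lemma 3.2 shows that, under $\mathbb Q_\theta$, $\varsigma$ is a fair sign independent of $R$. On $[0,\frac12]$ we have
$$W(t)=R(t)-\tfrac32\eta t-\tfrac12\varsigma\eta\,d_R(t).$$
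For fixed $R$, changing $\varsigma$ therefore preserves $W^\circ$ and changes $\chi$. Thus $Y|_{[0,1]}$ and $\hat x(1)$ are functions of $R$, while $\chi$ is conditionally uniform given $R$ under $\mathbb Q_\theta$. It follows that $\mathbb E^{\mathbb Q_\theta}[w_\chi\hat x(1)]\le\bar wx_0$, and (4) gives $V_0\le\bar u+o(1)$.

We now construct one portfolio that does better in all strong scenarios. After time $\frac12$ the investor knows $W^\circ$, and hence $d_W=d_{W^\circ}$. Call an integer $l$ *consistent* if the derivative of $R-W^\circ-l\eta d_W$ lies in $[\eta,2\eta]$ a.e. on $[0,\frac12]$. On $I_k$ this derivative is $\theta+(n-l)\eta s_k(W)$. So $n$ is consistent. Another integer can be consistent only on the event $E$ that, for one choice of sign, $\theta=\eta(3\pm s_k(W))/2$ a.e. on every $I_k$.

In a strong scenario, $\mathbb P(E)=0$. To see this, put $e_k=1$ if $\theta=2\eta$ a.e. on some right neighborhood of $2^{-k-1}$, and $e_k=-1$ otherwise. Then $e_k$ is $\mathcal F^W_{2^{-k-1}}$-measurable, and $(e_k)$ solves (3) on $E$. If $\mathbb P(E)>0$, Blumenthal's law implies that almost surely $(e_k)$ satisfies (3) for all large $k$. Then $s_k=\lim_lb_{k+1}\cdots b_l\,e_l$ is an $\mathcal F^W$-adapted solution of (3). Lemma 3.2 would give $s_1=\mathbb E[s_1\mid W]=0$, which is impossible.

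So one Borel rule recovers $n$ in every strong scenario. On $(\frac12,1]$ the drift is the known constant $\eta$, and $\chi$ is then a known function of $R(1)-R(\frac12)$. Trading only during this period, the investor replicates the digital claim $x_0g_\chi/c$, where $c=1+O(\eta)$ is the discounted Black–Scholes price of $g_\chi$ at time $\frac12$. By (5), $V_-\ge\bar u+\Delta+o(1)$. So $V_0<V_-$ for small $\eta$. *Q.E.D.*

**Remark 3.1** The proof in [14] relaxes the problem to $\mathcal F^W$-adapted holdings and shows that nothing is gained. By Proposition 3.2 the relaxed value is $\min_\Theta J\ge V_+$. In the market of Step 2 it is strictly larger than $V_-$, so that method cannot cover general random coefficients.

## 4 Robust Mean–Variance Model

### 4.1 Model Formulation

As in [14], the criterion is the Sharpe ratio. We apply it to the discounted gain $y(t)=\int_0^t\pi^\top dR$, which agrees with the definition in [14] when $r$ is deterministic. If $\mathbb E\int|\pi|^2dt<\infty$ in the scenario $\theta$, put
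$$\mathrm{SR}(\pi,\theta)=\frac{\mathbb E\,y(T)}{\mathrm{Std}\,y(T)},\qquad\ell(\pi,\theta)=\mathbb E(1-y(T))^2 .$$
In this case $y$ is a $\mathbb Q_\theta$-martingale. Zero variance therefore forces $y(T)=0$, and we then set $\mathrm{SR}=0$. If the integrability condition fails, we set $\mathrm{SR}=-\infty$ and $\ell=\infty$. Write $\bar s(\theta)=\sup_{\Pi(S)}\mathrm{SR}(\pi,\theta)\ge0$.

We work through the quadratic loss $\ell$, a device used in [24] and, under ambiguity, in [19].

### 4.2 Efficient Robust Portfolios

**Lemma 4.1** *We have $\inf_{\Pi(S)}\ell(\pi,\theta)=1/(1+\bar s(\theta)^2)>0$. If $\ell(\pi,\theta)\le c<1$, then $\mathrm{SR}(\pi,\theta)\ge(1/c-1)^{1/2}$.*

*Proof:* For square-integrable $\pi$ with $y(T)\ne0$,
$$\min_{a\in\mathbb R}\ell(a\pi,\theta)=\frac{\mathrm{Var}\,y(T)}{\mathbb E\,y(T)^2}=\frac1{1+\mathrm{SR}(\pi,\theta)^2}.\tag{6}$$
Such portfolios form a linear space, and $\ell<1$ implies $\mathbb Ey(T)>0$. Finally $\mathbb Ey(T)=-\mathrm{Cov}(\rho_\theta(T),y(T))$, so $\bar s(\theta)<\infty$. *Q.E.D.*

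**Theorem 4.1** *Under Assumption 2.1,*
$$\sup_{\pi\in\mathcal H}\inf_{\theta\in\Theta}\mathrm{SR}(\pi,\theta)=\sup_{\pi\in\Pi(S)}\inf_{\theta\in\bar\Theta}\mathrm{SR}(\pi,\theta)=\min_{\theta\in\bar\Theta}\sup_{\pi\in\Pi(S)}\mathrm{SR}(\pi,\theta),$$
*where the minimum is attained.*

*Proof:* For $\pi\in\mathcal H$, the gain $y(T)$ is a continuous function of $Y$ whose moments are bounded over $\bar\Theta$. So $\ell$ is continuous and affine on $\mathcal P$, and it is convex in $\pi$. The minimax theorem, the density of $\mathcal H$ in each scenario, and Lemma 4.1 give
$$\inf_{\mathcal H}\max_{\bar\Theta}\ell=\max_{\bar\Theta}\inf_{\mathcal H}\ell=\max_{\theta\in\bar\Theta}\frac1{1+\bar s(\theta)^2}.$$
Let $\hat\theta$ attain the maximum, and put $s^*=\bar s(\hat\theta)=\min_{\bar\Theta}\bar s$. Then $\sup_{\mathcal H}\inf_{\bar\Theta}\mathrm{SR}\ge s^*$. This follows from Lemma 4.1 if $s^*>0$, and from the choice $\pi=0$ otherwise. Since no portfolio exceeds $s^*$ under $\hat\theta$, the second equality follows, and the first quantity is at least $s^*$.

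Suppose that some $\pi\in\mathcal H$ has $s':=\inf_\Theta\mathrm{SR}(\pi,\theta)>s^*$. Lemma 2.3, applied to $(y(T),y(T)^2)$, shows that
$$\mathbb E\,y(T)\ge s'\,\mathrm{Std}\,y(T)\tag{7}$$
in every scenario. Under $\hat\theta$ this forces $y(T)=0$. Take any strong scenario, and let $\mu>0$ and $\nu>0$ be the first two moments of $y(T)$ there. By Lemma 2.2, we may mix its law, with weight $\varepsilon$, with that of $\hat\theta$. Then (7) reads $\varepsilon\mu\ge s'(\varepsilon\nu-\varepsilon^2\mu^2)^{1/2}$, which fails for small $\varepsilon$. *Q.E.D.*

With observable factors we can identify a saddle point. In the filtration of $W^{(k)}$, consider the backward equation
$$dN=\Big(\mathrm{dist}^2(-Z,K(t))-\tfrac12|Z|^2\Big)dt+Z^\top dW,\qquad N(T)=0,\tag{8}$$
where $Z$ takes values in $\mathbb R^k\times\{0\}$. Kobylanski [16] proved that a scalar backward equation with bounded terminal value, and with a driver that is continuous in $Z$ and bounded by $c(1+|Z|^2)$, has a solution with $N$ bounded and $Z$ square-integrable. Fix such a solution; for $k=0$ take $Z=0$. In logarithmic form, (8) is the Riccati equation that Ji, Jin and Shi [12] obtained, for box-shaped sets, in a fully observed problem with a nonlinear wealth equation.

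Let $\hat\theta(t)$ be the point of $K(t)$ nearest to $-Z(t)$, and put $\lambda=\hat\theta+Z$. Then $\hat\theta\in\Theta$, and by convexity
$$\lambda^\top(\theta+Z)\ge|\lambda|^2\quad\text{in every scenario }\theta.\tag{9}$$

**Theorem 4.2** *Under Assumptions 2.1 and 2.2, the feedback rule*
$$\pi^*(t)=(1-y(t))\,(\sigma(t)^\top)^{-1}\lambda(t)$$
*defines a portfolio. For all $\pi\in\Pi(S)$ and $\theta\in\bar\Theta$,*
$$\mathrm{SR}(\pi,\hat\theta)\le\big(e^{-N(0)}-1\big)^{1/2}\le\mathrm{SR}(\pi^*,\theta).$$
*Thus $(\pi^*,\hat\theta)$ is a saddle point both on $\Pi(S)\times\Theta$ and on $\Pi(S)\times\bar\Theta$.*

*Proof:* With $p=(\sigma^\top)^{-1}\lambda$, the rule gives $1-y=\mathcal E^{-p}$. So $\pi^*\in\Pi(S)$ by Lemma 2.1.

For any portfolio put $\xi=1-y$ and $q=\sigma^\top\pi$. By Itô's formula, the drift of $e^N\xi^2$ in the scenario $\theta$ is
$$e^N\big(\xi^2|\lambda|^2-2\xi\,q^\top(\theta+Z)+|q|^2\big).\tag{10}$$

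Under $\hat\theta$ this equals $e^N|q-\xi\lambda|^2\ge0$. If $\pi$ is square-integrable, then $\sup_t\xi(t)^2$ is integrable, so $\ell(\pi,\hat\theta)\ge e^{N(0)}$. Taking $\pi=0$ shows that $N(0)\le0$, and Lemma 4.1 gives the left inequality.

Under $\pi^*$ we have $q=\xi\lambda$, and (9) makes (10) nonpositive in every scenario. Hence $e^N\xi^2$ is a nonnegative supermartingale, and $\mathbb E\xi(\tau)^2$ is bounded over stopping times $\tau\le T$. The drift of $\xi^2$ is at least $\xi^2(\frac12|\lambda|^2-2|\theta|^2)$. Localization therefore gives $\mathbb E\int\xi^2|\lambda|^2dt<\infty$. So $\pi^*$ is square-integrable and $\ell(\pi^*,\theta)\le e^{N(0)}$.

If $N(0)<0$, Lemma 4.1 gives the right inequality. If $N(0)=0$, then (10) with $\pi=0$ yields $\mathbb E\int e^N|\lambda|^2dt=0$. In that case $\pi^*=0$, and both sides of the right inequality vanish. *Q.E.D.*

**Remark 4.1** For $k=0$ we get $\hat\theta=\theta^*$ and $N(0)=-\int_0^T|\theta^*|^2dt$. This recovers Theorem 4.1 of [14] for bounded data. With random factors, the worst premium is the one nearest to $-Z$ rather than to the origin, so it also offsets the hedging demand.

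### 4.3 The Size of the Gap

**Theorem 4.3** *For every $M$ there is a market satisfying Assumption 2.1, with $m=1$, $T=2$, $r\equiv0$ and $\mathcal B(t)\equiv[1,3]$, in which*
$$\sup_{\pi\in\Pi(S)}\inf_{\theta\in\Theta}\mathrm{SR}(\pi,\theta)\le25\qquad\text{and}\qquad\inf_{\theta\in\Theta}\sup_{\pi\in\Pi(S)}\mathrm{SR}(\pi,\theta)\ge M .$$

*Proof:* Let $\varphi$ be as in the proof of Theorem 3.3, let $n$ be a large integer, and let $\chi=\lfloor W(1)\rfloor\bmod2$. On $[0,1]$ put $\sigma=1+\frac12\varphi(\beta_W)$. On $(1,2]$ put $\sigma=1$ if $\chi=0$ and $\sigma=1/n$ if $\chi=1$.

For $i=1,2$, let $\theta_i$ be the strong scenario with $B=i\sigma$ on $[0,1]$ and $B=1$ afterwards. Let $\pi$ be square-integrable in both, and let $\mu_i$ and $\nu_i$ be the mean and standard deviation of $y(2)$ under $\theta_i$.

On $[0,1]$ we have $X(t)=W(t)+it$, so $\beta_W=\beta_X$. Hence the law of $(X(1),y(1))$ under $\mathbb Q_{\theta_i}$ does not depend on $i$. The event $\{\chi=0\}$ means that $\lfloor X(1)\rfloor-i$ is even. These conditions are complementary for $i=1,2$, and each has $\mathbb Q_{\theta_i}$-probability $\frac12$. By the martingale property,
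$$\sum_{i=1}^2\mathbb E^{\mathbb Q_{\theta_i}}[y(2)\mathbf 1_{\{\chi=0\}}]=\mathbb E^{\mathbb Q_{\theta_1}}y(1)=0 .$$
Moreover $\mathbb E[\rho_{\theta_i}(2)^2\mathbf 1_{\{\chi=0\}}]\le e^{i^2+1}\le e^5$. By the Cauchy–Schwarz inequality, the $i$th term of the sum is at least $\mu_i/2-e^{5/2}\nu_i$. So $\mathrm{SR}(\pi,\theta_i)\le2e^{5/2}<25$ for some $i$.

Now fix any strong scenario. Since $\sigma=\Sigma^{1/2}$ is observed, Lemma 3.1 shows that $W$ is $\mathcal F^S$-adapted on $[0,1]$. Put $c=\mathbb Q_\theta(\chi=1)$. As $|\theta|\le3$ on $[0,1]$,
$$\tfrac14=\mathbb P(\chi=1)^2\le c\,\mathbb E[\rho_\theta(1)^{-1}]\le c\,e^9 .$$
On $[0,1]$, replicate the bounded zero-cost claim $y(1)=1-\mathbf 1_{\{\chi=1\}}/c$. On $(1,2]$, take $\sigma\pi=n(1-y)$. This portfolio is square-integrable.

On $\{\chi=0\}$ we get $y(2)=1$. On $\{\chi=1\}$ we have $\theta\ge n$ after time 1, so
$$0<1-y(2)\le c^{-1}\exp\big(-n(W(2)-W(1))-\tfrac32n^2\big).$$
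Therefore $\ell(\pi,\theta)\le16e^{18-n^2}$. By Lemma 4.1, $\bar s(\theta)\ge M$ for all $\theta\in\Theta$ once $n$ is large enough. *Q.E.D.*

**Remark 4.2** In all three counterexamples, $r$ and $\sigma$ are adapted to the price filtration in every scenario. Observing the coefficients is therefore not enough for the results of [14] to persist. Assumption 2.2 asks that the Brownian coordinates driving them be observed as well.

## 5 Concluding Remarks

When the interest rate and volatility depend on the Brownian motion, an ambiguous drift can hide the noise that the investor wants to hedge. Under Assumptions 2.1 and 3.1, this breaks the minimax identity of [14] in some market for every non-logarithmic utility, and for the Sharpe ratio. Allowing the drift its own randomness restores the identity in all these markets. With observable factors no such change is needed.

Three questions remain. We have not shown that the suprema in Theorems 3.1 and 4.1 are attained in every market. We have no formula for $V_-$ in markets where it differs from both $V_0$ and $V_+$. Finally, our compactness argument needs bounded ambiguity sets, which [14] does not assume.
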